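# Automatic Orientation of Hypermutations for Multimodal Optimisation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Corus, Oliveto and Yazdani have shown that an Artificial Immune System (AIS) with an adaptive hypermutation rate can leave local optima both by large mutations and by ageing. Their bounds for Jump and CliffWithBasin contain a factor $\binom nk$ for a gap of size $k$. Later hyper-heuristics guarantee $O((n^3/k)\log n)$ evaluations on Jump for $k\le n/2$. We propose an AIS that uses hypermutations to find out in which direction a clone has moved. It is unary unbiased, only compares fitness values, and receives no parameter of the instance. We prove that it optimises Jump, Cliff and CliffWithBasin in $\Theta(n\log n)$ expected evaluations for every gap size, which is optimal among unary unbiased algorithms. The analysis covers all functions on which the comparison of two neighbours depends only on their distances to the optimum. For the class $\mathrm{SEQOPT}_k$ of functions with $k$ layers of local extrema, it improves the known $O(n^{k+1}\log n)$ bound to $\Theta(n\log n)$ for constant $k$, and gives polynomial runtimes for $k=O(\sqrt{n\log n})$. For $k=\omega(\sqrt{n\log n})$ no black-box algorithm is polynomial on this class.

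**KEYWORDS:** artificial immune systems, hypermutations, ageing, multimodal optimisation, runtime analysis, black-box complexity

## 1 INTRODUCTION

The performance of a general purpose optimiser on a multimodal problem depends largely on how it leaves local optima. It may wait for a mutation that jumps over the surrounding valley, or it may accept inferior solutions and walk through it. Artificial immune systems (AISs) have an operator for each strategy, namely hypermutation and ageing [3, 4].

Corus, Oliveto and Yazdani [5] combined the two by adapting the hypermutation rate. For their Adaptive Fast (1+1) AIS with ageing threshold $\tau=\Omega(n\log n)$, they give expected runtimes of $O(k^{1+\epsilon}\binom nk)$ on $\mathrm{Jump}_k$ and $O(\tau n^2/d^2)$ on $\mathrm{Cliff}_d$ [5, Theorem 4]. They also introduce CliffWithBasin, on which static power-law rates are super-polynomially slower for large gaps. For gap size $d$ their bound on this function is $O(d\binom nd n^3\log^2 n)$ [5, Theorem 7].

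Stronger guarantees for Jump and Cliff have come from hyper-heuristics. The move-acceptance hyper-heuristic optimises $\mathrm{Cliff}_d$ in $O(n\log n+n^3/d^2)$ expected evaluations [10], which a recent account lists as the best known bound [12]. Bendahi, Doerr, Fradin and Lutzeyer [2] alternate between accepting only improvements and accepting only worsenings. They obtain $O((n^3/k)\log n)$ on $\mathrm{Jump}_k$ for $2\le k\le n/2$. For constant $k$ they also obtain $O(n^{k+1}\log n/(d_1\cdots d_k))$ on $\mathrm{SEQOPT}_k$, where $d_1,\dots,d_k$ are the distances of the local extrema from the optimum.

These algorithms share a weakness: they leave a local optimum in a random direction. Close to the global optimum this direction is nearly always wrong, and each mistake is expensive.

In this paper we propose the *Self-Orienting AIS*, which tests the direction before it moves. Its analysis concerns *layered* functions, on which the comparison of two Hamming neighbours depends only on their numbers of 1-bits. We prove the following.

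- Every layered function maximised at $1^n$ is optimised in $O(w^{16}n\log n/P)$ expected evaluations (Theorem 7). Here $P$ is the probability that a random point lies beyond the first layer above $n/2$ that has a slope, and $w$ is the longest run of layers without a slope from there on. The factor $1/P$ cannot be avoided (Theorem 9).
- The expected runtime on Jump, Cliff and CliffWithBasin is $\Theta(n\log n)$ for all gap sizes (Corollary 8 and Theorem 10). The unimodal bounds of [5] are retained (Theorem 2).
- On $\mathrm{SEQOPT}_k$ the expected runtime is $\Theta(n\log n)$ for constant $k$ and polynomial for $k=O(\sqrt{n\log n})$. Every black-box algorithm needs $\Omega(e^{k^2/(2n)})$ evaluations on some translate of a function in this class (Corollary 8 and Theorem 9).

These results concern a new algorithm, not the one analysed in [5]. They are asymptotic: the constants in our proofs are large, and we have not optimised the exponent 16. Moreover, a procedure written for Jump or Cliff alone could exploit that $0^n$ is the complement of the optimum. Hence we do not claim the black-box complexity of these two classes as new. Our contribution is a single algorithm for all layered functions, on which $0^n$ need not be easier to reach than $1^n$.

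## 2 PRELIMINARIES

We first recall the ideas that we take from the literature, then define the algorithm, and finally describe the benchmark functions. We maximise functions $f:\{0,1\}^n\to\mathbb R$ and assume that $n$ is sufficiently large. The runtime is the number of evaluations until an optimum is evaluated. We write $|x|$ for the number of 1-bits of $x$, and *layer* $i$ is the set of points with $|x|=i$. Throughout, $B\sim\mathrm{Bin}(n,1/2)$.

### 2.1 Algorithms from the Literature

An algorithm is *unary unbiased* if it creates each point uniformly at random, or by flipping a uniformly random set of bits of some chosen size in an earlier point. Its choices may depend on the fitness values seen so far. Lehre and Witt [9] proved that such algorithms need $\Omega(n\log n)$ expected evaluations on every function with a unique optimum, and $\Omega(n^2)$ on LeadingOnes.

The *power-law hypermutation* of [8], in the form used in [5], flips exactly $j$ random bits with probability proportional to $j^{-\beta}$, for $1\le j\le n$. We fix any constant $\beta>1$. Drawing other parameters from a power law is advocated in [1]. The hypermutation of Opt-IA [6] flips bits one after another and stops at the first improvement. Our chains below vary this stopping rule.

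The closest earlier technique is due to Doerr, Doerr and Kötzing [7]. For jump functions with a plateau, they judge a point by statistics of its offspring and tolerate wrong decisions through a gambler's ruin argument. We use both ideas. Their algorithms rely on the known numerical values of those functions, and for wide plateaus their bounds are better than ours. A preference for rare outcomes also underlies frequency fitness assignment [13], which counts fitness values and solves Jump efficiently in experiments. Following a slope downhill on purpose is the idea of [2].

### 2.2 Orientation Mechanism

A point with more 1-bits than 0-bits has fewer neighbours towards $1^n$ than away from it. On a slope, the direction of the optimum is therefore the one whose effect on the fitness is harder to reproduce. At a local extremum or on a plateau, this test has to be carried out on a nearby slope.

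Let $\mathrm{Flip}(x)$ be a copy of $x$ with one uniformly random bit flipped. Each call costs one evaluation. Let $c(x,y)=\operatorname{sgn}(f(y)-f(x))$.

**Test.** A step $(z,z')$ *tests rare* if a fresh neighbour $v=\mathrm{Flip}(z)$ satisfies $c(z,v)\ne c(z,z')$.

**Chain.** The hypermutation chain from $(z_0,z_1)$ creates $z_{t+1}=\mathrm{Flip}(z_t)$ for $t=1,2,\dots$. It stops as soon as $c(z_t,z_{t+1})\neq c(z_t,z_{t-1})$, and $(z_t,z_{t+1})$ is then its *last step*.

**Round.** Two neighbours $y,y'$ of $x$, called *clones*, play a round as follows.

- If $c(x,y)\ne c(x,y')$, then $y$ wins if $(x,y)$ tests rare. Otherwise $y'$ wins.
- If $c(x,y)=c(x,y')$, then independent chains from $(x,y)$ and $(x,y')$ are extended in lockstep until one stops. A fair coin selects one if both stop together. The clone of the stopped chain wins if its last step tests rare. Otherwise the other clone wins.

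**Duel.** The clones play independent rounds until one of them leads by $m$ wins.

**Algorithm 1** Self-Orienting AIS

```
1: loop                                                   (one lineage)
2:    draw m ∈ {1,2,...} with probability proportional to m^(-6)
3:    choose x uniformly at random and evaluate it
4:    repeat, aborting as soon as the lineage has used
      τ = ⌈m^4 n ln n⌉ evaluations                        (one generation)
5:       y := Flip(x);  age := 0
6:       while age < m
7:          y := winner of the duel between y and Flip(x)
8:          run the chain from (x, Flip(x))
9:          if its last step tests rare, then age := age + 1
10:      x := y
```

The AIS also keeps a *memory cell*, which is the best point evaluated so far. After each evaluation made by a lineage, it evaluates one power-law hypermutation of the memory cell. These evaluations do not count towards $\tau$ and do not influence the lineages. They only double the total cost.

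The parent $x$ ages only when a rare step is observed. Thus the number of clones grows automatically when the right direction becomes harder to sample.

**Lemma 1.** *If a clone wins each round with probability $\omega\in(0,1)$, then it wins the duel with odds $(\omega/(1-\omega))^m$. The expected number of rounds is at most $m^2$.*

*Proof.* This is the gambler's ruin on $\{-m,\dots,m\}$ started at $0$, which gives the odds. The expected duration is $m^2$ if $\omega=1/2$. Otherwise it is $m\tanh(mz)/\tanh z\le m^2$, where $z=\frac12|\ln\frac{\omega}{1-\omega}|$. □

### 2.3 Benchmark Functions

As the algorithm is unbiased, it behaves in the same way on $f$ and on every *translate* $x\mapsto f(x\oplus z)$. We therefore place the optimum at $1^n$.

#### 2.3.1 Unimodal Functions

A function is unimodal if every non-optimal point has a strictly better neighbour. OneMax is $|x|$, and LeadingOnes, written $\mathrm{LO}(x)$, is the number of 1-bits before the first 0-bit. Ridge equals $(j+1)n$ at $1^j0^{n-j}$ for $j\geq1$, and $n-|x|$ elsewhere.

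#### 2.3.2 Multimodal Functions

For $1\le k\le n$ and $1\le d<n$,

$$\mathrm{Jump}_k(x)=\begin{cases}k+|x|&\text{if }|x|\le n-k\text{ or }|x|=n,\\ n-|x|&\text{otherwise,}\end{cases}$$

$$\mathrm{Cliff}_d(x)=\begin{cases}|x|&\text{if }|x|\le n-d,\\ |x|-d+1/2&\text{otherwise.}\end{cases}$$

The Hurdle function of width $h$ has value $-\lceil z/h\rceil-(z\bmod h)/h$ on points with $z$ 0-bits [11].

For $0\le k\le n-2$, a function belongs to $\mathrm{SEQOPT}_k$ [2] if it meets three conditions. Its unique optimum is $1^n$. Of any two adjacent layers, all points of one are strictly better than all points of the other. This order reverses at exactly $k$ layers.

All these multimodal functions belong to the following class.

**Definition 1.** A function $f$ maximised at $1^n$ is *layered* if there are $\sigma_0,\dots,\sigma_{n-1}\in\{-1,0,1\}$ such that $c(x,y)=\sigma_{|x|}$ whenever $y$ arises from $x$ by flipping one 0-bit. Layer $i$ is *informative* if $0<i<n$ and $\sigma_i\ne-\sigma_{i-1}$. Otherwise it is *blind*. We define:

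- $s$, the lowest informative layer above $n/2$, with $s=n-1$ if there is none;
- $w\ge1$, the largest number of consecutive blind layers among $s,\dots,n$;
- $P=\Pr[B>s]$.

In a blind layer, all neighbours of a point compare with it in the same way, as happens at strict local extrema and inside plateaus. The class contains all strictly monotone functions and all functions of unitation maximised at $1^n$. Points of one layer need not have the same fitness.

## 3 UNIMODAL FUNCTION ANALYSIS

We first verify that the hillclimbing bounds of [5, Theorem 3] are retained. The memory cell also preserves the ability to cross gaps by large mutations on functions that are not layered.

**Theorem 2.** *Suppose that $f$ takes $F$ values and that every non-optimal point has a strictly better point within Hamming distance $k\le n/2$. Then the Self-Orienting AIS has expected runtime $O(Fk^\beta\binom nk)$. It optimises OneMax in $\Theta(n\log n)$, LeadingOnes in $\Theta(n^2)$ and Ridge in $O(n^2)$ expected evaluations.*

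*Proof.* Every second evaluation is a hypermutation of the memory cell, whose fitness never decreases. It creates a given point at distance $j$ with probability $\Omega(j^{-\beta}/\binom nj)$. Summing the waiting times over the fitness values proves the first claim.

LeadingOnes and Ridge have $k=1$ and $F=O(n)$. On OneMax, a memory cell with $j$ 0-bits improves with probability $\Omega(j/n)$, which gives $O(n\log n)$. The lower bounds are those of [9]. □

## 4 MULTIMODAL FUNCTIONS WHERE THE LAYERS REVEAL THE DIRECTION

We now analyse one lineage on a layered function, ignoring its budget $\tau$ until Theorem 7. We show that above layer $s$ it drifts towards the optimum in every layer, including the blind ones.

From layer $j$, Flip moves up with probability $p_j=1-j/n$ and down with probability $q_j=j/n$. Let $\delta_j=q_j-1/2$. All comparisons in a lineage are between neighbours, so they depend only on layers. In particular, the layers of successive parents form a Markov chain.

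In Lemmas 3 to 5, the parent $x$ is in a layer $i$ with $s<i<n$, and we write $p,q,\delta$ for $p_i,q_i,\delta_i$. Let $a\ge s$ be the highest informative layer below $i$. Let $b$ be the lowest informative layer above $i$, or $b=n$ if there is none. Then $i-a\le w+1$ and $b-i\le w+1$. If $i$ is blind, then $i-a\le w$ and $b-a\le w+1$. Since $p\ge1/n$ and $\delta_a\ge1/(2n)$, we have

$$p_a\le(1+i-a)\,p\qquad\text{and}\qquad\delta\le(1+2(i-a))\,\delta_a.\tag{1}$$

**Lemma 3.** *Consider a chain with $z_0=x$.*

*(a) It stops at the latest when it leaves the layers $[a,b]$, and exactly then if $i$ is blind. The chain and its test create points only in the layers $[a-1,b+1]$. A last step from layer $j$ tests rare with probability $q_j$ if it goes up, and with probability $p_j$ if it goes down.*

*(b) Its expected length is $O(w^2)$, for either layer of $z_1$.*

*(c) If $z_1=\mathrm{Flip}(x)$, then the probability $\nu$ that its last step tests rare satisfies $p\le\nu\le2(w+2)p$.*

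*Proof.* (a) The stopping condition holds if and only if $z_t$ is in an informative layer and $z_{t-1},z_{t+1}$ are in different layers. So the chain stops precisely when it first passes straight through an informative layer. The only such layers in $[a,b]$ are $a$, possibly $i$, and $b$ unless $b=n$. The last step tests rare if and only if the fresh neighbour lies on the other side of $z_t$. The claims follow.

(b) Put $\Delta_{b+1}=0$ and $\Delta_j=(1+p_j\Delta_{j+1})/q_j$ for $j=b,\dots,a$. As $p_j\le1/2\le q_j$, we have $1\le\Delta_j\le2+\Delta_{j+1}$. Define $\psi(j)=\sum_{l=a}^{j}\Delta_l$ for $a-1\le j\le b+1$. Then

$$0\le\psi\le(b-a+1)(b-a+2).\tag{2}$$

One flip from a layer $j\in[a,b]$ changes $\psi$ by $p_j\Delta_{j+1}-q_j\Delta_j=-1$ in expectation. By additive drift, the expected time to leave $[a,b]$ is at most $\max\psi=O(w^2)$.

(c) A downward last step starts in layer $a$ or $i$, so it tests rare with a probability in $[p,p_a]$. An upward last step tests rare with probability at least $1/2>p$. Hence $\nu\ge p$.

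An upward last step requires a visit to layer $i+1$ before layer $a-1$. Let $h$ be the probability of this event for an unstopped sequence of flips from layer $i$. Above $n/2$ the layer is a supermartingale. Hence, from layer $i-1$, the sequence reaches $i$ before $a-1$ with probability at most $\frac{i-a}{i-a+1}\le\frac{w+1}{w+2}$. This gives $h\le p+\frac{w+1}{w+2}h$, that is, $h\le(w+2)p$. By (1), $\nu\le p_a+h\le2(w+2)p$. □

The next lemma is the core of the analysis. We call a clone in layer $i+1$ an *up-clone* and a clone in layer $i-1$ a *down-clone*. Set

$$K=(w+2)(w+3),\qquad m_0=3(2w+1)K\ln K.$$

**Lemma 4.** *If $m\ge m_0$, then an up-clone wins a duel against a down-clone with odds $\theta\ge(q/p)^3$.*

*Proof.* Let $\omega$ be the probability that the up-clone wins a round. If $i$ is informative, the first case of the round applies and $\omega=q$, whichever clone is tested. Lemma 1 then gives the claim.

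Let $i$ be blind. Denote the layers of the two chains by $U_t$ and $D_t$, with $U_1=i+1$ and $D_1=i-1$. Let $S$ be the first time at which $U_t=D_t$ or one of the chains is outside $[a,b]$. The difference $U_t-D_t$ is even and changes by at most 2 per step, so it is at least 2 before time $S$. Let $\mathcal E$ be the event that $U_S\neq D_S$.

If $\mathcal E$ fails, then the chains have met inside $[a,b]$. Their futures are exchangeable, so each clone wins with probability $1/2$.

If $\mathcal E$ holds, then the upper chain has left through $b$ or the lower chain has left through $a$. Neither can have left on the other side. By Lemma 3(a), testing the upper chain makes the up-clone win with probability $q_b\ge q_a$. Testing the lower chain makes it win with probability $1-p_a=q_a$. Therefore

$$\omega\ge\tfrac12(1-\Pr[\mathcal E])+q_a\Pr[\mathcal E]=\tfrac12+\delta_a\Pr[\mathcal E].\tag{3}$$

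We bound $\Pr[\mathcal E]$ in two ways.

*Case $p>K^{-2}$.* Up to time $S$, both $\psi(U_t)$ and $\psi(D_t)$ have drift $-1$, so their difference is a bounded martingale. It starts at $\Delta_i+\Delta_{i+1}\ge2$. At time $S$ it is 0 if $\mathcal E$ fails, and at most $K$ otherwise by (2). Optional stopping yields $\Pr[\mathcal E]\ge2/K$. By (1) and (3),

$$\omega-\frac12\ge\frac{2\delta}{(2w+1)K}.$$

Since $\ln\frac\omega{1-\omega}\ge4(\omega-\frac12)$, Lemma 1 gives

$$\ln\theta\ge\frac{8m\delta}{(2w+1)K}\ge24\,\delta\ln K.$$

It remains to see that $\ln(q/p)\le8\delta\ln K$. If $p\ge1/4$, then $\ln(q/p)\le2\delta/p\le8\delta$. If $p<1/4$, then $\delta>1/4$ and $\ln(q/p)<2\ln K$.

*Case $p\le K^{-2}$.* If the lower chain moves down in each of its next $i-a\le w$ steps, then the chains cannot meet and $\mathcal E$ holds. Thus $1-\Pr[\mathcal E]\le wp_a$. By (1) and (3),

$$1-\omega\le p_a+\tfrac12wp_a\le\tfrac12Kp.$$

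As $\omega\ge1/2$, we get $(1-\omega)/\omega\le Kp\le\sqrt p$. Hence $\theta\ge p^{-m/2}\ge(q/p)^3$. □

**Lemma 5.** *If $m\ge m_0$, then a generation moves the parent up with probability at least $\min\{q,3/4\}$. It uses $O(m^3w^2/p)$ expected evaluations.*

*Proof.* The number $\lambda$ of iterations of the while loop is a sum of $m$ independent geometric variables with parameter $\nu$, and it is independent of the duels. So $E[\lambda]\le m/p$. By Lemmas 1 and 3(b), each iteration costs $O(m^2w^2)$ in expectation, whatever happened before. Wald's equation gives the stated cost.

Let $\alpha=\theta/(1+\theta)$. In one iteration, $y$ changes from a down-clone to an up-clone with probability $p\alpha$, and in the opposite direction with probability $q(1-\alpha)$. Put

$$\kappa=p\alpha+q(1-\alpha)\ge p,\qquad\pi=p\alpha/\kappa.$$

Initially $y$ is an up-clone with probability $p$. After $t$ iterations this probability is $\pi+(p-\pi)(1-\kappa)^t$. The generation therefore moves up with probability $u=(1-\eta)\pi+\eta p$, where $\eta=E[(1-\kappa)^\lambda]$. By Lemma 3(c) and $m\ge6(w+2)$,

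$$\eta\le E[q^\lambda]=\Big(\frac{\nu q}{p+\nu q}\Big)^m\le\Big(1+\frac1{2(w+2)}\Big)^{-m}\le\frac18.$$

Lemma 4 gives $\pi/(1-\pi)=p\theta/q\ge(q/p)^2$, which means $\pi-\frac12\ge\frac{2\delta}{1+4\delta^2}$. Consequently,

$$u-\frac12\ge\frac78\cdot\frac{2\delta}{1+4\delta^2}-\frac\delta8.$$

For $\delta\le1/4$ the right side is at least $\frac75\delta-\frac18\delta\ge\delta$. For $1/4\le\delta\le1/2$ it is at least $\frac7{20}-\frac1{16}>\frac14$. □

**Lemma 6.** *Let $m\ge m_0$, and stop the lineage when its parent is first in a layer outside $(s,n)$. There is an absolute constant $C$ such that, from every initial point, it uses at most $Cm^3w^2n\ln n$ expected evaluations. From a uniform initial point, it stops in layer $n$ with probability at least $P/6$.*

*Proof.* Fix $s<i<n$ and let $v=\min\{q_i,3/4\}$. By Lemma 5, the parent moves up with probability at least $v$ in all layers $i,\dots,n-1$. So from layer $i$ it moves up and never returns with probability at least

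$$v\Big(1-\frac{1-v}v\Big)=2v-1\ge\delta_i.$$

Hence at most $1/\delta_i$ generations start in layer $i$ in expectation. As $p_i+\delta_i=1/2$,

$$\sum_{i=s+1}^{n-1}\frac1{p_i\delta_i}=2\sum_{i=s+1}^{n-1}\Big(\frac1{p_i}+\frac1{\delta_i}\Big)\le4n(1+\ln n).$$

Together with the cost in Lemma 5, this proves the first claim.

For the second claim we may assume, by monotone coupling, that the upward probability in layer $l$ equals $\min\{q_l,3/4\}$. For $s\le j<n$ let

$$\Pi_j=\prod_{l=s+1}^j\max\Big\{\frac{p_l}{q_l},\frac13\Big\},\qquad\Gamma_j=\prod_{l=s+1}^j\frac{p_l}{q_l}=\binom{n-1}j\Big/\binom{n-1}s.$$

We have $\Pi_j\ge\Gamma_j$, with equality up to $j=\max\{s,\lfloor3n/4\rfloor\}$. From there on, $\Pi_j$ shrinks by a factor of 3 in each step. So $\sum_j\Pi_j\le\frac32\sum_j\Gamma_j$.

Let $B',B''\sim\mathrm{Bin}(n-1,1/2)$ be independent. By the gambler's ruin formula, the probability of reaching $n$ before $s$ from a layer $i>s$ is

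$$\frac{\sum_{j=s}^{i-1}\Pi_j}{\sum_{j=s}^{n-1}\Pi_j}\ge\frac23\Pr[B'\le i-1\mid B'\ge s].$$

The initial layer is $i$ with probability $\Pr[B=i]\ge\frac12\Pr[B''=i-1]$. Summing over $i>s$, the success probability is at least

$$\tfrac13\Pr[B''\ge s]\cdot\Pr[B'\le B''\mid B'\ge s,\,B''\ge s]\ge\tfrac16\Pr[B''\ge s]\ge\tfrac16P.\qquad\square$$

We can now state the main result.

**Theorem 7.** *The Self-Orienting AIS optimises every layered function in $O(w^{16}\,n\log n/P)$ expected fitness function evaluations. The hidden constant does not depend on the function.*

*Proof.* Let $m_1=\max\{m_0,12Cw^2\}=O(w^3\log(2w))$. A lineage draws $m\ge m_1$ with probability $\Omega(m_1^{-5})=\Omega(w^{-16})$.

Fix such an $m$, and condition on the initial point lying above layer $s$, which has probability $P$. By Lemma 6, the stopped lineage reaches layer $n$ with conditional probability at least $1/6$. By Markov's inequality, it uses more than $\tau$ evaluations with conditional probability at most $Cw^2/m\le1/12$. Thus each lineage evaluates $1^n$ within its budget with probability $\Omega(w^{-16}P)$.

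The lineages are independent and identically distributed. Their expected length is $E[\tau]=O(n\log n)$, because $\sum_m m^4m^{-6}$ converges. The claim follows from Wald's equation, with a factor of 2 for the memory cell. □

**Corollary 8.** *Let $f$ be layered with at most $r$ consecutive blind layers. The expected runtime of the Self-Orienting AIS is $O(r^{16}n\log n)$ if $r=O(\sqrt n)$, and polynomial if $r=O(\sqrt{n\log n})$. In particular:*

*(a) it is $\Theta(n\log n)$ on $\mathrm{Jump}_k$ for all $k$, on $\mathrm{Cliff}_d$ for all $d$, and on Hurdle for all widths $h\ge3$;*

*(b) on $\mathrm{SEQOPT}_k$ it is $\Theta(n\log n)$ for constant $k$, $O((k+1)^{16}n\log n)$ for $k=O(\sqrt n)$, and polynomial for $k=O(\sqrt{n\log n})$.*

*Proof.* We have $w\le r$ and $s\le n/2+r+1$. If $r=O(\sqrt n)$, then $P=\Omega(1)$ by the central limit theorem. If $r=O(\sqrt{n\log n})$, then $P\ge\Pr[B=s+1]=n^{-O(1)}$ by Stirling's formula. Theorem 7 gives both general bounds.

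Apart from layers $0$ and $n$, the only possible blind layers are the following:

- $n-k$ and $n-1$ for $\mathrm{Jump}_k$;
- $n-d$ and $n-d+1$ for $\mathrm{Cliff}_d$;
- those whose number of 0-bits is $0$ or $-1$ modulo $h$ for Hurdle.

So $r\le3$ in (a). In (b) we have $r\le k+2$. The lower bounds follow from [9]. □

The factor $1/P$ and the threshold $\sqrt{n\log n}$ are inherent in the problem, even for algorithms that are biased or use crossover.

**Theorem 9.** *(a) For $n/2<s<n$, the function $\max\{|x|-s,0\}$ is layered with parameters $s$ and $w=1$. Every black-box algorithm needs at least $1/(4P)$ expected evaluations on one of its translates.*

*(b) For $1\le k\le n-2$ there is a function in $\mathrm{SEQOPT}_k$ such that every black-box algorithm needs at least $e^{k^2/(2n)}/8$ expected evaluations on one of its translates.*

*Proof.* Suppose that $f$ has the unique optimum $1^n$, and that on a set $I\not\ni n$ of layers it depends only on the parity of $|x|$. Let $Q=\Pr[B\notin I]$. Run an algorithm on $f(x\oplus z)$ with $z$ uniform, and condition on its random choices and on the parity of $|z|$.

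As long as all queries satisfy $|x\oplus z|\in I$, the answers are determined, so the queries follow a fixed sequence. Each point of this sequence has $|x\oplus z|\notin I$ with conditional probability at most $2Q$. The runtime $T$ thus satisfies $\Pr[T\le t]\le2Qt$. Hence

$$E[T]\ge\sum_{t\ge0}\max\{0,1-2Qt\}\ge\frac1{4Q},$$

and some $z$ attains this bound.

For (a), the informative layers are $s,\dots,n-1$, and we take $I=\{0,\dots,s\}$.

For (b), let $\ell=\lceil(n-k)/2\rceil$ and $I=\{\ell,\dots,\ell+k-1\}$. On $I$, let $f$ alternate between 0 and 1, ending with 0. Above $I$, let it increase strictly, starting at 2. Below $I$, continue it strictly monotonically with values less than 2, in the direction that makes layer $\ell$ a local extremum. Then $f\in\mathrm{SEQOPT}_k$. By Hoeffding's inequality, $Q\le\Pr[|B-n/2|\ge k/2]\le2e^{-k^2/(2n)}$. □

## 5 MULTIMODAL FUNCTIONS WHERE THE BASIN CAN BE CROSSED

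CliffWithBasin [5] has two Ridge slopes separated by a basin of attraction of width $d=a_2-a_1$. The Adaptive Fast (1+1) AIS passes from one slope to the other by flipping $d$ specific bits. We show that the Self-Orienting AIS walks through the basin and needs neither slope. The function is not layered, so Theorem 7 does not apply directly.

**Definition 2** (after [5]). Let $(1/2+\epsilon)n<a_1<a_2$ for a constant $\epsilon>0$, and let $n-a_2=\Omega(n)$. Call $1^j0^{n-j}$ a *ridge point* if $n/2<j<n$. The function $f=\mathrm{CliffWithBasin}$ has the unique optimum $1^n$. On all other points that are not ridge points,

$$f(x)=\begin{cases}(a_1+1)n-1+1/|x|&\text{if }a_1<|x|<a_2,\\ (a_1+1)n-1/(\mathrm{LO}(x)+1)&\text{if }|x|=a_1,\\ (\lceil n/2\rceil+1)n-1/(\mathrm{LO}(x)+1)&\text{if }|x|=\lceil n/2\rceil,\\ 1/\big|\,n/2-|x|\,\big|&\text{otherwise.}\end{cases}$$

In [5] the ridge points carry the two slopes. Our result holds for any values below $f(1^n)$ on these points.

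**Theorem 10.** *The Self-Orienting AIS optimises CliffWithBasin in $\Theta(n\log n)$ expected fitness function evaluations, for all $a_1,a_2$ as in Definition 2.*

*Proof.* The lower bound follows from [9]. For the upper bound we couple a lineage on $f$ with a lineage on a layered function.

Define $g(x)$ for all $x\ne1^n$ by the displayed formula with $\mathrm{LO}(x)$ replaced by 1, and let $g(1^n)$ exceed all other values. Then $g$ is layered. It decreases from layer $\lceil n/2\rceil$ to $a_1-1$, rises at $a_1$, decreases until $n-1$, and rises at $n$. So $s=\lceil n/2\rceil+1$, and the blind layers above $s$ are $a_1-1,a_1,n-1,n$. Hence $w=2$ and $P=1/2-o(1)$.

Call a point *exceptional* if it is a ridge point, or if it lies in layer $a_1$ and its first bit is 0. The functions $f$ and $g$ order any two non-exceptional neighbours in the same way. Indeed, a non-exceptional point in layer $\lceil n/2\rceil$ or $a_1$ beats its non-exceptional neighbours under both functions, and so does $1^n$. All other non-exceptional values agree. With the same random choices, the two lineages therefore coincide until an exceptional point is created.

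We analyse the lineage on $g$ with a constant $m\ge m_0$, stopped as in Lemma 6. Its distribution is invariant under permutations of the bit positions. So, given the layers of all points created, each individual point is uniform in its layer. Let $\mathcal A$ be the event that the following four things happen in order.

1. The lineage starts in a layer in $(s,a_1-2]$, and its parent reaches layer $a_1-2$ before layer $s$. By Lemma 6, this has probability at least $P/6-\Pr[B>a_1-2]\ge1/13$.
2. The first parent in layer $a_1-2$ has first bit 1. This has conditional probability greater than $1/2$.
3. The next five generations move up. By Lemma 5, this has conditional probability at least $2^{-5}$.
4. The parent then reaches layer $n$ before layer $a_1+2$. By Lemma 5, this has conditional probability at least $1-(1-v)/v$, where $v=\min\{1/2+\epsilon,3/4\}$.

Thus $\Pr[\mathcal A]\ge\gamma$ for a constant $\gamma>0$ that does not depend on $m$. Fix a constant integer $m\ge\max\{m_0,8C/\gamma\}$. We exclude three failure events.

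*The lineage uses more than $\tau$ evaluations before it is stopped.* By Lemma 6 and Markov's inequality, this has probability at most $4C/m\le\gamma/2$.

*Some call of Flip changes the first bit during the five generations that begin with the first parent in layer $a_1-2$.* In these generations $p=\Omega(1)$, so by Lemma 5 they make $O(1)$ expected calls. Each call chooses the first bit with probability $1/n$. The failure probability is $O(1/n)$.

*A ridge point is created before $1^n$ and within the first $\tau$ evaluations.* A point created in a layer $j$ with $n/2<j\le n-2$ is a ridge point with probability $1/\binom nj\le1/\binom n2$. Before $1^n$ is created, a flip enters layer $n-1$ only from layer $n-2$. So each evaluation lands in layer $n-1$ with probability at most $2/n$, and is then the ridge point with probability $1/n$. The failure probability is $O(\tau/n^2)=o(1)$.

Suppose that $\mathcal A$ holds and that no failure occurs. By Lemma 3(a), only parents in the layers $a_1-2,\dots,a_1+2$ can create points in layer $a_1$. These are exactly the parents of the five generations in item 3, so every such point has first bit 1. Hence the lineage on $g$ creates $1^n$ within $\tau$ evaluations and before any exceptional point. The lineage on $f$ then does the same.

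This happens with probability at least $\gamma/2-o(1)$, and our value of $m$ is drawn with constant probability. Since $E[\tau]=O(n\log n)$, Wald's equation completes the proof. □

## 6 CONCLUSION

Earlier AISs and hyper-heuristics leave local optima in a random direction, and their runtime bounds grow with the improbability of choosing the right one. We have shown that on layered functions the direction can be tested with unary unbiased operators and fitness comparisons alone. This yields the optimal $\Theta(n\log n)$ runtime on Jump, Cliff and CliffWithBasin for all gap sizes. It also determines for which $k$ the class $\mathrm{SEQOPT}_k$ can be optimised in polynomial time.

The correct dependence on $w$ remains open. The orientation test also relies on the neighbours of a point falling into two comparison classes, and Theorem 10 handles only a particular deviation from this. Future work should examine whether the mechanism helps on combinatorial problems, and how small its constants can be made in practice.
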